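# Nonnegative Least Squares at Nearly the Arithmetic Cost of CGLS: Modulus Iterations with Few Changes of the Parameter Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sparse matrix $A$ with $n$ columns, the CGLS method solves the unconstrained least squares problem in $O(n\,\mathrm{nnz}(A))$ operations of exact arithmetic. We show that the same bound holds, up to logarithmic factors, for the nonnegative constrained problem, whatever the rank and the singular values of $A$. Given a bound $R$ on the norms of a solution and of the scaled data, accuracy $\varepsilon R$ is attained in $O(n(\mathrm{nnz}(A)+n\log^2 n)\log(n/\varepsilon))$ exact real operations by a randomized algorithm that succeeds with probability one. The result extends to solvable monotone linear complementarity problems. In particular, linear programs of order $n$ with $O(n)$ nonzeros are solved in a nearly quadratic number of operations. The main ingredient is a deterministic modulus-type iteration. It requires $O(\sqrt n\log(n/\varepsilon))$ linear solves, as interior point methods do, but with only $O(\log(n/\varepsilon))$ different coefficient matrices. Rounding errors and bit complexity are not analyzed.

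**Key words.** nonnegative least squares, linear complementarity problem, linear programming, modulus method, block Krylov method, arithmetic complexity

**AMS subject classifications.** 65F10, 65F20, 65F50, 65Y20, 90C05, 90C33

## 1. Introduction

Let $A\in\mathbf R^{m\times n}$ have $\mathrm{nnz}(A)$ nonzero entries and no zero row or column, and let $b\in\mathbf R^m$. We study the nonnegative constrained least squares (NNLS) problem

$$\min_{x\in\mathbf R^n}\|Ax-b\|\quad\text{subject to}\quad x\ge0, \tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm. No assumption is made on the rank of $A$.

Without the constraints, the CGLS method [11] terminates in exact arithmetic after at most $\min(m,n)$ steps of cost $O(\mathrm{nnz}(A))$, however ill-conditioned $A$ is. Many methods aim to carry this efficiency over to (1.1), for example by combining Krylov iterations with gradient projections [21] or with active sets [26].

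Zheng, Hayami and Yin [27] use the modulus iteration [1, 13]

$$(\Omega+A^TA)z^{k+1}=(\Omega-A^TA)|z^k|+A^Tb, \tag{1.2}$$

where $\Omega$ is a positive diagonal parameter matrix. It turns (1.1) into a sequence of unconstrained least squares problems that share one coefficient matrix. For full column rank and the best scalar $\Omega$, they obtain the contraction factor $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $A$. The resulting iteration bound is proportional to $\kappa$.

Interior point methods remove this dependence [16]. They halve the duality gap in $O(\sqrt n)$ steps, but each step has a new diagonal matrix $\Omega$. With the partial updating of Karmarkar [14], about $j^2$ diagonal entries may have to be changed during $j$ steps. A single factorization can therefore serve for a whole halving, at the price of $O(n)$ additional solves. Table 1 summarizes these bounds.

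**Table 1.** *Linear algebra needed to halve the error bound of each method.*

| Method | Coefficient matrices | Solves |
|---|---|---|
| Modulus iteration (1.2) | $1$ | $O(\kappa)$ |
| Short-step interior point method | $O(\sqrt n)$ | $O(\sqrt n)$ |
| Interior point method with partial updating | $1$ | $O(n)$ |
| This paper | $1$ | $O(\sqrt n)$ |

As for the total work, an interior point method with CGLS inner iterations costs $\widetilde O(n^{3/2}\mathrm{nnz}(A))$ operations, where $\widetilde O$ hides logarithmic factors. Linear programs and related convex problems of order $n$ can be solved in about the time of a dense matrix multiplication, currently $O(n^{2.372})$ [6, 18]. See also the recent preprint [28], which uses mirror descent. For linear programs with $r$ variables and $n\ge r$ constraints, there are the bounds $\widetilde O(\sqrt r\,(\mathrm{nnz}(A)+r^2))$ [17] and $\widetilde O(nr+r^{2.5})$ [3]. Faster methods exist when the sparsity pattern has small separators [8]. To our knowledge, a nearly quadratic bound has not been obtained for general sparse NNLS problems or linear programs.

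In this paper we obtain such a bound. We work with the linear complementarity problem $\mathrm{LCP}(B,q)$,

$$x\ge0,\qquad \lambda=Bx+q\ge0,\qquad x^T\lambda=0, \tag{1.3}$$

where $B\in\mathbf R^{n\times n}$, $n\ge2$, is *monotone*, that is, $x^TBx\ge0$ for all $x$. Problem (1.1) is the case $B=A^TA$, $q=-A^Tb$. Linear and convex quadratic programs also have this form [7].

**Assumption 1.1.** *The matrix $B$ is monotone with $\|B\|\le1$. Problem (1.3) has a solution $x^*$, and a positive number $R\ge\max(\|x^*\|,\|q\|)$ is known.*

The bound on $\|B\|$ is a matter of scaling. For $0<\varepsilon<1$, we call $\tilde x$ an *$\varepsilon$-solution* if

$$\tilde x\text{ solves }\mathrm{LCP}(B,\tilde q)\text{ for some }\tilde q\text{ with }\|\tilde q-q\|\le\varepsilon R,\quad\text{and}\quad\|\tilde x-x^*\|_B\le\varepsilon R, \tag{1.4}$$

where $\|y\|_B=(y^TBy)^{1/2}$. An *operation* is an exact arithmetic operation, comparison or square root on real numbers, or the drawing of a uniform random number. Under Assumption 1.1 we prove two results.

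- An $\varepsilon$-solution can be computed deterministically by solving $O(\sqrt n)$ systems with each of $O(\log(n/\varepsilon))$ matrices $\Omega+B$ or their transposes. The other work is $O(n^{3/2})$ operations per matrix (Theorem 4.1).
- If a product with $B$ or $B^T$ costs at most $\tau\ge n$ operations, an $\varepsilon$-solution can be computed with probability one in $O((n\tau+n^2\log^2n)\log(n/\varepsilon))$ operations (Theorem 4.5).

The first result is the new ingredient. The second follows by combining it with the sparse block Krylov solver of Eberly, Giesbrecht, Giorgi, Storjohann and Villard [9, 10], which treats $\sqrt n$ successive right-hand sides for nearly the cost of one complete conjugate gradient run.

Several ideas in the first result have precedents. Alternating an elementary iteration with a rescaling is the pattern of the methods of Chubanov [5] and of Hoberg and Rothvoss [12]. Summing monotonicity inequalities gives an accuracy certificate in the sense of [23]. Changing a few weights and paying for them from a potential resembles the width reduction of [4].

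Section 2 describes the iteration and Section 3 analyzes it. Section 4 treats the inner linear systems. Section 5 states the consequences for least squares and linear programming, and Section 6 concludes.

## 2. Modulus Iterations with Resetting

Let $\Omega=\mathrm{diag}(\omega_i)$ be positive, and write $D=\mathrm{diag}(d_i)=\Omega^{1/2}$. The matrix $\Omega+B$ is nonsingular because its symmetric part is positive definite. For $p\in\mathbf R^n$, define $x$, $\lambda$ and $C_\Omega(p)$ by

$$(\Omega+B)x=2Dp-q,\qquad \lambda=Bx+q,\qquad C_\Omega(p)=Dx-p. \tag{2.1}$$

In this notation, (1.2) reads $Dz^{k+1}=C_\Omega(|Dz^k|)$, which is a Peaceman–Rachford iteration [19]. From now on $z$ denotes the scaled variable. We need three standard consequences of monotonicity.

**Lemma 2.1.** *Let $B$ be monotone, and let $(x,\lambda)$ and $(x',\lambda')$ correspond to $p$ and $p'$ in (2.1). Then*

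(i) $Dx=p+C_\Omega(p)$ *and* $D^{-1}\lambda=p-C_\Omega(p)$;

(ii) $\|C_\Omega(p)-C_\Omega(p')\|^2+\|x-x'\|_B^2=\|p-p'\|^2$;

(iii) $\lambda^Tx^*+x^T\lambda^*\le x^T\lambda$ *for every solution $(x^*,\lambda^*)$ of (1.3).*

*Proof.* By (2.1), $\lambda=2Dp-\Omega x$, which gives (i). Evaluating $(x-x')^T(\lambda-\lambda')=\|x-x'\|_B^2$ by means of (i) gives (ii). Finally, (iii) follows from $(x-x^*)^T(\lambda-\lambda^*)\ge0$ and $(x^*)^T\lambda^*=0$. ∎

For a fixed solution $(x^*,\lambda^*)$, we measure the quality of a parameter matrix by

$$\rho(\Omega)=\sum_{i=1}^n\left(d_ix_i^*+\lambda_i^*/d_i\right). \tag{2.2}$$

This quantity is small when $\omega_i$ is small on the support of $x^*$ and large on the support of $\lambda^*$. The following algorithm halves a known bound on $\rho$, which we normalize to $25n$. Here $e$ is the vector of ones, maxima and absolute values are componentwise, and $D$ is always the square root of the current $\Omega$.

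**Algorithm 2.1. One Stage of the Modulus Iteration with Resetting**

1. Given $B$, $q$ and $\Omega$, set $z=0$, $u=D^{-1}e$, $v=De$ and $t=0$.
2. While $t<16$
3. &emsp;Set $g=0$.
4. &emsp;Repeat
5. &emsp;&emsp;Set $h=g$ and $p=\max(|z|,\,e,\,|h|/2)$.
6. &emsp;&emsp;Solve $(\Omega+B)x=2Dp-q$, and set $g=Dx-p-z$.
7. &emsp;Until $\|g-h\|\le\sqrt n$.
8. &emsp;Set $\lambda=2Dp-\Omega x$, $\ \alpha=1/\max(4,\|g\|/\sqrt n)$ and $\theta=\alpha/(50\sqrt n)$.
9. &emsp;Set $z=z+\alpha g$, $\ u=u+\theta x$, $\ v=v+\theta\lambda$ and $t=t+\theta$.
10. &emsp;For every $i$ with $|z_i|\ge4\sqrt n$, set $\omega_i=v_i/u_i$ and $z_i=0$.
11. Endwhile
12. Return $\Omega^+=\mathrm{diag}(v_i/u_i)$.

We call one pass through lines 3–10 a *step*, and the treatment of one index in line 10 a *reset*.

With $p=|z|$, line 9 would be a relaxed modulus step. The weights $u$ and $v$ accumulate the inequalities of Lemma 2.1(iii), and the term $e$ in line 5 makes every product $u_iv_i$ grow. A weight can be in danger of becoming negative only when $|z_i|$ is large. In that case line 10 adapts the single entry $\omega_i$ and discards $z_i$. The term $|h|/2$ ensures that repeated resets do not erode $u_iv_i$. Discarding $z_i$ lowers a nonnegative potential by a multiple of $\sqrt n$, while the total supply of potential is $O(n)$. This is why resets are rare.

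The complete method applies the stage repeatedly to a slightly regularized problem.

**Algorithm 2.2. Modulus Method with Resetting**

1. Set $\delta=\varepsilon^2/4$, $\ B_\delta=B+\delta I$, $\ \Omega_0=I$ and $L=\lceil\log_2(32\sqrt n/\varepsilon^2)\rceil$.
2. For $k=0,1,\dots,L-1$
3. &emsp;Set $R_k=2^{2-k}\sqrt n\,R$.
4. &emsp;Obtain $\Omega_{k+1}$ from Algorithm 2.1 with the data $B_\delta$, $(25n/R_k)q$ and $\Omega_k$.
5. Endfor
6. Solve $(\Omega_L+B_\delta)x=-q$, and return $\tilde x=\max((I+\Omega_L)x,0)$.

For (1.1), each linear system above is the normal equation of an unconstrained least squares problem with the matrix $\begin{bmatrix}A\\(\Omega+\delta I)^{1/2}\end{bmatrix}$, as in [27].

## 3. Convergence Analysis

In Sections 3.1–3.3 we consider Algorithm 2.1 for a monotone problem with a solution $(x^*,\lambda^*)$, and assume that the input satisfies $\rho(\Omega)\le25n$. Within a step, $p,h,g,x,\lambda$ denote the values after line 8, and $z$ denotes the value before line 9. By Lemma 2.1(i) and lines 7 and 8,

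$$Dx=p+z+g,\qquad D^{-1}\lambda=p-z-g,\qquad \|g-h\|\le\sqrt n,\qquad\|\alpha g\|\le\sqrt n. \tag{3.1}$$

### 3.1. The inner loop

**Lemma 3.1.** *The loop in lines 4–7 terminates, and the number of linear systems that it solves is at most $\frac{15}{2}\,\alpha\,(1+\|g\|^2/n)$.*

*Proof.* The loop iterates the map

$$F(h)=C_\Omega\big(\max(|z|,e,|h|/2)\big)-z$$

from $h=0$. By Lemma 2.1(ii), $F$ is a contraction with factor $1/2$. The quantity tested after the $l$th solve is therefore at most $2^{1-l}\|F(0)\|$, and the loop terminates, say after $j$ solves.

If $j\ge2$, the test failed after solve $j-1$, so that $j-1\le2^{j-2}<\|F(0)\|/\sqrt n$. The final values satisfy $g=F(h)$, and hence

$$\|F(0)\|\le\|g\|+\tfrac12\|h\|\le\tfrac32\|g\|+\tfrac12\sqrt n .$$

With $y=\|g\|/\sqrt n$, we obtain $j\le\frac32(1+y)$, which also holds for $j=1$.

It remains to check that $1+y\le5\alpha(1+y^2)$. For $y\le4$ we have $\alpha=1/4$, and the inequality reads $5y^2-4y+1\ge0$. For $y>4$ we have $\alpha=1/y$, and the right-hand side exceeds $5y$. ∎

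### 3.2. Growth of the weights

**Lemma 3.2.** *Throughout Algorithm 2.1 we have $u>0$, $v>0$, and $u_iv_i\ge0.99+t$ for every $i$. In particular, lines 10 and 12 are well defined.*

*Proof.* Fix $i$. The resets of this index divide the steps into consecutive *episodes*, during each of which $d_i$ is constant. We show by induction that at the start of an episode, at time $t=t_0$,

$$z_i=0,\qquad d_iu_i=v_i/d_i=\nu\quad\text{for some }\nu\ge\sqrt{1+t_0}. \tag{3.2}$$

For the first episode this holds with $\nu=1$.

Suppose that (3.2) holds, and consider the state just after line 9 in any step of the episode. With sums over the steps of the episode so far, put

$$P=\sum\theta p_i,\qquad P_\pm=\sum\theta(p_i\pm z_i),\qquad\zeta=\sum\theta g_i .$$

Since $p_i\ge\max(|z_i|,1)$, we have $P_\pm\ge0$, $P_++P_-=2P$ and $P\ge t-t_0$.

The current value of $z_i$ equals $50\sqrt n\,\zeta$. Every step starts with $|z_i|<4\sqrt n$ and changes $z_i$ by at most $\sqrt n$, so $|\zeta|\le0.1$. By (3.1),

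$$d_iu_i=\nu+\zeta+P_+>0,\qquad v_i/d_i=\nu-\zeta+P_->0 .$$

Multiplying these two relations gives

$$u_iv_i\ge\nu^2-\zeta^2+(\nu-|\zeta|)(P_++P_-)\ge\nu^2-0.01+1.8P. \tag{3.3}$$

Thus $u_iv_i\ge0.99+t$ during the episode.

Now suppose that the episode ends with a reset. Consider its last step that starts with $|z_i|<\sqrt n$. This step ends with $|z_i|<2\sqrt n$, so the later steps of the episode move $z_i$ by at least $2\sqrt n$ in total. In each of those steps $p_i\ge|z_i|\ge\sqrt n$, and therefore

$$|g_i|\le|h_i|+\sqrt n\le3p_i .$$

Summing over those steps gives

$$P\ge\frac13\cdot\frac{2\sqrt n}{50\sqrt n}=\frac1{75}.$$

Hence $0.8P>0.01$, and (3.3) yields $u_iv_i\ge\nu^2+P\ge1+t$. Line 10 sets $z_i=0$ and $d_i=\sqrt{v_i/u_i}$, so (3.2) holds for the next episode with $\nu=\sqrt{u_iv_i}$. ∎

### 3.3. The numbers of resets and solves

Define the potential

$$\Phi=v^Tx^*+u^T\lambda^*+\frac{\|z\|^2}{50\sqrt n}.$$

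Initially $\Phi=\rho(\Omega)\le25n$. By Lemma 3.2, $\Phi$ is never negative.

In any step, line 5 and (3.1) give

$$\|p\|^2\le\|z\|^2+n+\tfrac14\|h\|^2\le\|z\|^2+\tfrac32n+\tfrac12\|g\|^2 .$$

Consequently,

$$x^T\lambda=\|p\|^2-\|z+g\|^2\le\tfrac32n-2z^Tg-\tfrac12\|g\|^2 .$$

By Lemma 2.1(iii), line 9 increases $v^Tx^*+u^T\lambda^*$ by at most $\theta x^T\lambda$. It changes the last term of $\Phi$ by exactly $\theta(2z^Tg+\alpha\|g\|^2)$. Since $\alpha\le1/4$, the change of $\Phi$ in line 9 is at most

$$\tfrac32n\theta-\tfrac14\theta\|g\|^2 .$$

A reset leaves $u$ and $v$ unchanged and lowers $\Phi$ by at least $16n/(50\sqrt n)=8\sqrt n/25$. Moreover, $t\le16+1/200$ at all times. Therefore, after any number of steps containing $N_{\rm res}$ resets,

$$\Phi+\frac{8\sqrt n}{25}N_{\rm res}+\frac14\sum\theta\|g\|^2\le25n+\frac32nt\le50n. \tag{3.4}$$

This inequality gives the main property of a stage.

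**Theorem 3.3.** *Let $B$ be monotone, and let $\rho(\Omega)\le25n$ for a solution of $\mathrm{LCP}(B,q)$. Then Algorithm 2.1 terminates after $O(\sqrt n)$ linear solves and at most $157\sqrt n$ resets. Its output satisfies $\rho(\Omega^+)\le25n/2$ for the same solution.*

*Proof.* All terms on the left of (3.4) are nonnegative. Hence $N_{\rm res}\le157\sqrt n$ and $\sum\theta\|g\|^2\le200n$. By Lemma 3.1, the total number of solves is at most

$$\frac{15}2\cdot50\sqrt n\sum\theta\left(1+\frac{\|g\|^2}n\right)\le375\,(17+200)\sqrt n .$$

Every step contains a solve, so the algorithm terminates. At that point $t\ge16$, and Lemma 3.2 gives $\sqrt{u_iv_i}\ge4$ for all $i$. Thus

$$\rho(\Omega^+)=\sum_{i=1}^n\frac{v_ix_i^*+u_i\lambda_i^*}{\sqrt{u_iv_i}}\le\frac\Phi4\le\frac{25n}2. \qquad ∎$$

### 3.4. The outer iteration

**Theorem 3.4.** *Under Assumption 1.1, the hypothesis of Theorem 3.3 holds in each of the $L=O(\log(n/\varepsilon))$ stages of Algorithm 2.2, and the output $\tilde x$ is an $\varepsilon$-solution.*

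*Proof.* Since $B_\delta$ is positive definite, $\mathrm{LCP}(B_\delta,q)$ has a unique solution $(x_\delta,\lambda_\delta)$ [7]. By nonnegativity and complementarity, $(x_\delta-x^*)^T(\lambda_\delta-\lambda^*)\le0$. Inserting $\lambda_\delta-\lambda^*=B(x_\delta-x^*)+\delta x_\delta$, we obtain

$$\|x_\delta-x^*\|_B^2\le\delta\,x_\delta^T(x^*-x_\delta)\le\delta\|x_\delta\|\,(R-\|x_\delta\|).$$

It follows that

$$\|x_\delta\|\le R,\qquad\|\lambda_\delta\|\le3R,\qquad\|x_\delta-x^*\|_B\le\tfrac12\sqrt\delta R=\tfrac14\varepsilon R. \tag{3.5}$$

Let $\rho$ refer to $(x_\delta,\lambda_\delta)$. Then $\rho(I)\le4\sqrt nR=R_0$. Multiplying $q$ by a positive number multiplies the solution by the same number. Theorem 3.3 therefore shows inductively that $\rho(\Omega_k)\le2^{-k}R_0$. In particular, $\rho(\Omega_L)\le\varepsilon^2R/8$.

Now use (2.1) with $B_\delta$ and $\Omega_L$. The vector $x$ in line 6 corresponds to $p=0$, and $x_\delta$ corresponds to $p'=\frac12(Dx_\delta+D^{-1}\lambda_\delta)$. Lemma 2.1(ii) gives

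$$\sqrt\delta\,\|x-x_\delta\|\le\|p'\|\le\tfrac12\rho(\Omega_L),\qquad\text{so that}\qquad\|x-x_\delta\|\le\tfrac18\varepsilon R .$$

Put $w=(I+\Omega_L)x=x-(B_\delta x+q)$. Since $\|I-B_\delta\|\le2$, we have $\|w-(x_\delta-\lambda_\delta)\|\le\varepsilon R/4$. Hence $\tilde x=\max(w,0)$ and $\tilde\lambda=\max(-w,0)$ are within $\varepsilon R/4$ of $x_\delta$ and $\lambda_\delta$, respectively.

These two vectors are nonnegative and complementary. Thus $\tilde x$ solves $\mathrm{LCP}(B,\tilde q)$ with $\tilde q=\tilde\lambda-B\tilde x$, and

$$\|\tilde q-q\|=\|(\tilde\lambda-\lambda_\delta)-B(\tilde x-x_\delta)+\delta x_\delta\|\le\tfrac12\varepsilon R+\delta R\le\varepsilon R .$$

Finally, (3.5) gives $\|\tilde x-x^*\|_B\le\|\tilde x-x_\delta\|+\varepsilon R/4\le\varepsilon R$. ∎

## 4. Solution of the Inner Systems

### 4.1. One coefficient matrix per stage

During a stage, the parameter matrix differs from its initial value in only $O(\sqrt n)$ entries. A dense matrix of that order has $O(n)$ entries, so the difference can be handled at the cost of vector operations.

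**Theorem 4.1.** *Under Assumption 1.1, an $\varepsilon$-solution can be computed deterministically using*

- *$O(\log(n/\varepsilon))$ matrices $M$, each the sum of $B$ and a positive diagonal matrix;*
- *$O(\sqrt n)$ successive solves with $M$ or $M^T$ for each of these matrices;*
- *$O(n^{3/2}\log(n/\varepsilon))$ further operations and $O(n)$ further storage.*

*Proof.* In stage $k$ of Algorithm 2.2, let $M=\Omega_k+B_\delta$. Let $J$ be the list of indices reset so far in this stage, and let $E$ consist of the corresponding columns of the identity. The current coefficient matrix is $M+E\Gamma E^T$ for a diagonal matrix $\Gamma$. We store

$$G=E^TM^{-1}E\qquad\text{and}\qquad S^{-1},\quad\text{where } S=I+\Gamma G .$$

The matrix $S$ is nonsingular, since $\det S=\det(M+E\Gamma E^T)/\det M$. By Theorem 3.3, $|J|^2=O(n)$. The identity

$$(M+E\Gamma E^T)^{-1}f=y-M^{-1}ES^{-1}\Gamma E^Ty,\qquad y=M^{-1}f,$$

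reduces each linear system to two solves with $M$ and $O(n)$ operations.

Resets are processed one at a time. If the index is new, we first append it to $J$ with a zero entry in $\Gamma$. One solve with $M$ and one with $M^T$ give the new column and row of $G$. The enlarged $S$ is block triangular, with the old $S$ and the number $1$ on its diagonal, so its inverse is found in $O(|J|^2)$ operations. Changing one entry of $\Gamma$ then changes one row of $S$, and the Sherman–Morrison formula updates $S^{-1}$ in $O(|J|^2)$ operations.

The remaining lines of Algorithm 2.1 cost $O(n)$ operations per solve. The claim follows from Theorems 3.3 and 3.4. ∎

### 4.2. Many right-hand sides without a factorization

We next solve $O(\sqrt n)$ successive systems with one matrix, using only products with that matrix. The construction is due to Eberly et al. [9, 10]. We give the details for the positive definite case, relying on the following classical result. Let $Z$ denote the matrix with ones on the first subdiagonal and zeros elsewhere.

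**Lemma 4.2** (Bitmead and Anderson [2], Morf [22]; see also [24]). *Let $W\in\mathbf R^{r\times r}$ have nonzero leading principal minors, and let $W-ZWZ^T=XY^T$ with given $X,Y\in\mathbf R^{r\times\ell}$. In $O(\ell^2r\log^2(2r))$ operations one can express $W^{-1}$ as a sum of $O(\ell)$ products of two triangular Toeplitz matrices. Each product of $W^{-1}$ with a vector then costs $O(\ell r\log(2r))$ operations.*

Let $N$ be symmetric positive definite of order $r=ks$, and define

$$\Delta=\mathrm{diag}(\delta_1I_s,\dots,\delta_kI_s),\qquad\widehat N=\Delta N\Delta,$$

$$U=[I_s,\dots,I_s]^T\in\mathbf R^{r\times s},\qquad K=[U,\widehat NU,\dots,\widehat N^{k-1}U].$$

**Lemma 4.3** (cf. [10]). *If $\delta_1,\dots,\delta_k$ are independent and uniform on $[1,2]$, then $K$ is nonsingular with probability one.*

*Proof.* See Appendix A. ∎

**Lemma 4.4.** *Let $N$ be symmetric positive definite of order $r$, let a product with $N$ cost at most $\tau\ge r$ operations, and let $1\le s\le r$ be an integer. There is a preprocessing of*

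$$O\big(r\tau+s^2r\log^2(2r)\big)$$

*operations, successful with probability one, after which every system $Nx=f$ can be solved in*

$$O\big(r\tau/s+sr\log(2r)\big)$$

*operations.*

*Proof.* By appending an identity block, which at most doubles $r$, we may assume that $r=ks$. Draw $\Delta$ as in Lemma 4.3 and put $H=K^T\widehat NK$. With probability one,

$$N^{-1}=\Delta KH^{-1}K^T\Delta. \tag{4.1}$$

The matrix $K$ is not formed. A product with $U$ or $U^T$ costs $O(r)$ operations. Hence a product with $K^T$, or with $K$ by Horner's rule, costs $O(k\tau)=O(r\tau/s)$.

Block $(i,j)$ of $H$ is $U^T\widehat N^{i+j+1}U$, where $0\le i,j<k$. The $2k-1$ distinct blocks are computed in $O(ks\tau)=O(r\tau)$ operations. Group the rows and columns of $H$ by their position within a block, and reverse the order of $j$. This permutes $H$ into a matrix $T$ that is an $s\times s$ array of Toeplitz matrices of order $k$. By the fast Fourier transform, a product with $T$ or $T^T$ costs $O(sr\log(2r))$ operations.

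The matrix $T-ZTZ^T$ vanishes outside the $s$ rows and $s$ columns at which the Toeplitz blocks begin. It can therefore be written as $XY^T$, with $X,Y\in\mathbf R^{r\times2s}$, in $O(sr)$ operations. Put $W=T^TT$, and let $e_r$ be the last unit vector. From $Z^TZ=I-e_re_r^T$ we obtain

$$W-ZWZ^T=(T^TX)Y^T+Y(ZT^TZ^TX)^T-(ZT^Te_r)(ZT^Te_r)^T .$$

The factors on the right have $4s+1$ columns in total and are computed by $O(s)$ products with $T^T$. Since $W$ is positive definite, Lemma 4.2 applies with $\ell=4s+1$. A product with $T^{-1}=W^{-1}T^T$, and hence with $H^{-1}$, then costs $O(sr\log(2r))$ operations. Both bounds now follow from (4.1). ∎

Formula (4.1) is an identity of matrices, so the right-hand sides may depend on earlier solutions. We can thus use it in Theorem 4.1.

**Theorem 4.5.** *Let Assumption 1.1 hold, and let a product with $B$ or $B^T$ cost at most $\tau\ge n$ operations. Then an $\varepsilon$-solution of $\mathrm{LCP}(B,q)$ can be computed with probability one in*

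$$O\big((n\tau+n^2\log^2n)\log(n/\varepsilon)\big)$$

*operations.*

*Proof.* For each matrix $M$ in Theorem 4.1, apply Lemma 4.4 to $N=M^TM$ with $r=n$ and $s=\lceil\sqrt n\rceil$. The preprocessing costs $O(n\tau+n^2\log^2n)$. Since $M^{-1}=N^{-1}M^T$ and $M^{-T}=MN^{-1}$, each of the $O(\sqrt n)$ solves costs $O(\sqrt n\,\tau+n^{3/2}\log n)$. Summing over the $O(\log(n/\varepsilon))$ matrices gives the bound. ∎

## 5. Applications

In this section $A\in\mathbf R^{m\times n}$ with $n\ge2$, and $r=\min(m,n)$. We let $\tau\ge m+n$ bound the cost of a product with $A$ or $A^T$. For a sparse matrix without zero rows or columns, we may take $\tau=O(\mathrm{nnz}(A))$.

### 5.1. Nonnegative least squares

**Corollary 5.1.** *Let $\|A\|\le1$, let $x^*$ solve (1.1), and let a positive $R\ge\max(\|x^*\|,\|A^Tb\|)$ be known. For $0<\varepsilon<1$, a vector $\tilde x\ge0$ with*

$$\|A\tilde x-Ax^*\|\le\varepsilon R,\qquad\text{and hence}\qquad\|A\tilde x-b\|\le\|Ax^*-b\|+\varepsilon R,$$

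*can be computed with probability one in*

$$O\Big(\big((r+\sqrt n)\,\tau+rn\log^2n\big)\log(n/\varepsilon)\Big)$$

*operations.*

*Proof.* Apply Theorem 4.1 with $B=A^TA$, for which $\|y\|_B=\|Ay\|$. Its matrices have the form $M=\Omega+A^TA$. If $m\ge n$, take $N=M$. Otherwise take $N=I+A\Omega^{-1}A^T$ and use

$$M^{-1}=\Omega^{-1}-\Omega^{-1}A^TN^{-1}A\Omega^{-1}.$$

In both cases $N$ has order $r$. Apply Lemma 4.4 with $s=\min(r,\lceil\sqrt n\rceil)$. The preprocessing costs $O(r\tau+rn\log^2n)$. Since $\sqrt n\,r/s\le r+\sqrt n$, the $O(\sqrt n)$ solves cost $O((r+\sqrt n)\tau+rn\log n)$. The remaining work per matrix is $O(n^{3/2})=O(\sqrt n\,\tau)$. ∎

For $m\ge\sqrt n$, this is the CGLS bound $O(r\tau)$ multiplied by at most $O(\log^2n\,\log(n/\varepsilon))$. For a prescribed absolute accuracy, $R$ enters only through the logarithm, so a crude bound suffices. For example, suppose that $\|A\|=1$ and that $A$ has full column rank with condition number at most $\kappa$. We may then take $R=\kappa\|b\|$, and accuracy $\varepsilon\|b\|$ is obtained with $\log(n\kappa/\varepsilon)$ in place of $\log(n/\varepsilon)$.

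The corollary also covers dense matrices with fast products. For a periodic blurring operator on $n$ pixels, $\tau=O(n\log n)$. Nonnegative image restoration, with or without a Tikhonov term, then takes $O(n^2\log^2n\,\log(n/\varepsilon))$ operations.

### 5.2. Linear and quadratic programming

Consider the dual pair

$$\min\{c^Tx:\ Ax\ge b,\ x\ge0\},\qquad\max\{b^Ty:\ A^Ty\le c,\ y\ge0\}, \tag{5.1}$$

and put $\bar n=m+n$.

**Corollary 5.2.** *Let $\|A\|\le1$, let (5.1) have an optimal pair $(x^*,y^*)$, and let a positive $R\ge\max(\|(x^*,y^*)\|,\|(b,c)\|)$ be known. For $0<\varepsilon<1$, one can compute with probability one, in*

$$O\Big(\big((r+\sqrt{\bar n})\,\tau+r\bar n\log^2\bar n\big)\log(\bar n/\varepsilon)\Big)$$

*operations, a pair that is optimal for (5.1) after a perturbation of $(b,c)$ of norm at most $\varepsilon R$.*

*Proof.* The optimal pairs are the solutions of the monotone problem (1.3) with

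$$B=\begin{bmatrix}0&-A^T\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

By block elimination, a system with $\mathrm{diag}(\Omega_1,\Omega_2)+B$ or its transpose reduces to a system with either $\Omega_1+A^T\Omega_2^{-1}A$ or $\Omega_2+A\Omega_1^{-1}A^T$. Both matrices are positive definite, and we let $N$ be one of order $r$. The count in Corollary 5.1 applies with $s=\min(r,\lceil\sqrt{\bar n}\rceil)$, and (1.4) gives the stated accuracy. ∎

When $m$ and $\mathrm{nnz}(A)$ are $O(n)$, the bound is $O(n^2\log^2n\,\log(n/\varepsilon))$ for every sparsity pattern. Adding a convex term $\frac12x^TQx$ to the objective places $Q$ in the upper left block of $B$. Theorem 4.5 then gives the same bound under Assumption 1.1, provided that $\mathrm{nnz}(Q)=O(n)$.

### 5.3. Sparse direct solvers

Theorem 4.1 can also be used with a Cholesky factorization, in which case no randomization is involved. Suppose that factorizing $\Omega+A^TA$ costs $\mathcal F$ operations and that the factor has $\mathcal S\ge n$ nonzeros. Under the assumptions of Corollary 5.1, the total cost is

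$$O\big((\mathcal F+\sqrt n\,\mathcal S)\log(n/\varepsilon)\big).$$

For nested dissection on a regular three-dimensional grid, $\mathcal F=O(n^2)$ and $\mathcal S=O(n^{4/3})$ [20]. The bound for the constrained problem is then that of $O(\log(n/\varepsilon))$ factorizations.

## 6. Concluding Remarks

A modulus iteration that adapts an entry of the parameter matrix only when the corresponding iterate becomes large needs $O(\sqrt n)$ solves and $O(\sqrt n)$ such changes to halve its error bound. It thus combines the fixed coefficient matrix of the modulus method with the iteration bound of interior point methods. Together with a sparse block Krylov solver, it solves NNLS problems and solvable linear programs within logarithmic factors of the worst-case arithmetic cost of conjugate gradients, given a bound on the size of a solution.

All counts refer to exact real arithmetic, as does the finite termination of CGLS. The constants are large and have not been optimized, and no numerical experiments are reported. The Krylov basis in Section 4.2 can be extremely ill-conditioned, so we make no claim about its behavior in floating point arithmetic. For a single sparse linear system, bounds on the number of bit operations are available [15, 25]. Whether comparable bounds hold for NNLS problems is not settled here.

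## Appendix A. Proof of Lemma 4.3

The determinant of $K$ is a polynomial in $\delta_1,\dots,\delta_k$, so it suffices to show that this polynomial is not identically zero. Take $\delta_j=\eta^j$ and let $\eta\downarrow0$. The constants below may depend on $N$ but not on $\eta$.

Let $0<c_1\le c_2$ be the extreme eigenvalues of $N$. Then

$$c_1\Delta^2\preceq\widehat N\preceq c_2\Delta^2,\qquad\Delta^{-2}\preceq c_2\widehat N^{-1}.$$

Write $\widehat N=Q\,\mathrm{diag}(\Lambda_1,\dots,\Lambda_k)\,Q^T$, with $Q$ orthogonal and the eigenvalues in decreasing order, in groups of $s$. By the Courant–Fischer theorem, the entries of $\Lambda_j$ lie in $[c_1\eta^{2j},c_2\eta^{2j}]$.

Let $w$ be a unit eigenvector from group $j$, with blocks $w_1,\dots,w_k\in\mathbf R^s$. The matrix inequalities above give

$$\sum_l\eta^{2l}\|w_l\|^2\le\frac{c_2}{c_1}\eta^{2j},\qquad\sum_l\eta^{-2l}\|w_l\|^2\le\frac{c_2}{c_1}\eta^{-2j}.$$

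Thus $\|w_l\|=O(\eta)$ for $l\ne j$, and the off-diagonal blocks of $Q$ are $O(\eta)$. The $j$th block $U_j$ of $Q^TU$ equals $Q_{jj}^T+O(\eta)$. It is therefore bounded, and $|\det U_j|\to1$.

Block $(j,i)$ of $Q^TK$ is $\Lambda_j^iU_j$, where $1\le j\le k$ and $0\le i<k$. Its entries are $O(\eta^{2ij})$. Each term in the Leibniz expansion of $\det(Q^TK)$ assigns a power $i$ to every row and uses each power exactly $s$ times. The term is $O(\eta^a)$, where $a$ is the sum of $2ij$ over the rows.

If two rows in groups $j<j'$ receive powers $i<i'$, exchanging the powers lowers $a$. Hence the smallest exponent $a_0$ occurs exactly when all rows of group $j$ receive the power $k-j$. The terms with this assignment add up to

$$\pm\prod_{j=1}^k\det\big(\Lambda_j^{k-j}U_j\big),$$

whose absolute value is at least a positive constant times $\eta^{a_0}$. All other terms are $O(\eta^{a_0+2})$. Therefore $\det K\ne0$ for small $\eta$. ∎
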